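# Sharp Uncertainty Bounds for Coupled Gaussian Process Surrogates under the Exact Posterior: Application to Offset Monte Carlo Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the solvers of a multiphysics loop are replaced by Gaussian process (GP) surrogates, the coupled state becomes a fixed point of a random map. Abboud, de Lambert, Garnier and Leturcq bounded its dispersion after replacing each posterior error by a constant Gaussian offset. We prove a finite-sample bound for the exact posterior, whose sample paths need not define a contraction. For fill distance $h$, Matérn smoothness $\nu$ and confidence level $1-\beta$, all coupled states lie within a distance of order
$$h^\nu\sqrt{(1-\nu)_+\log(1/h)+\log(2/\beta)}$$
of the mean solution, and this order is attained. The rate known for offsets therefore extends to the exact posterior if and only if $\nu\ge1$. For $\nu>1$ we also show that the offset scheme reproduces the exact law with Wasserstein error $O(h^{2\nu-1})$ and, for well-conditioned posterior covariances, with total variation error $O(h^{\nu-1})$. Both rates are optimal. For $\nu\le1$ the error of the scheme can be as large as the posterior standard deviation.

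**Key words:** uncertainty quantification, Gaussian process regression, code coupling, random fixed points

## 1. Introduction

A partitioned multiphysics simulation passes interface data around a loop of solvers until equilibrium is reached. Replacing the solvers by GP surrogates makes repeated simulation affordable, but each surrogate is then evaluated at a point that depends on its own error. Pointwise variance bounds no longer apply directly. Numerical treatments of this feedback use polynomial chaos [2], approximate sample paths [3], or offsets drawn along the trajectory of the posterior means [1].

The closest theoretical result is Proposition 4 of Abboud, de Lambert, Garnier and Leturcq [1]. It gives a deviation of order $h^\nu\sqrt{\log(2/\beta)}$ when the surrogate errors are constant in space. It does not cover the posterior itself, and the agreement between offset sampling and exact sampling is only tested numerically in [1]. Deterministic estimates in terms of the supremum of the surrogate error appear in [1, Proposition 3] and [4, Proposition 1]. Combined with the uniform kriging bounds of Wang, Tuo and Wu [5], estimates of this kind give the order $h^\nu\sqrt{\log(1/h)}$. The lower bound of Tuo and Wang [6] shows that this logarithm cannot be removed from the supremum for any $\nu$.

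Two questions remain: how far the exact coupled state can be from the mean solution, and when the inexpensive offset scheme samples the right law. Section 2 answers the first (Theorem 1) and Section 3 the second (Theorems 2 and 3). An analytical benchmark gives matching lower bounds in both cases.

## 2. General Methodology

This section sets up the coupled problem, describes the two sampling schemes, and proves the main bound and its optimality. We write $|\cdot|$ for Euclidean norms and $B(z,r)$ for closed balls. The letters $K$ and $k$ denote positive constants that may change from line to line and never depend on the designs.

### 2.1 Coupled solvers as a fixed-point problem

We use the framework of [1]. The interface space $\mathcal U$ is a nonempty closed subset of a separable Banach space. Surrogate $c\in\{1,\dots,C\}$ maps a compact convex set $\mathcal X_c\subset\mathbb R^{d_c}$ to $\mathbb R^{D_c}$. The output map $H:\mathcal U\to\mathcal Y$ is $L_H$-Lipschitz. Solvers evaluated exactly can be absorbed into the transfer operators, so we allow $C=1$.

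**Definition 1 (Coupling operator).** Let $\Gamma_1:\mathcal U\to\mathcal X_1$, $\Gamma_{c,c+1}:\mathbb R^{D_c}\to\mathcal X_{c+1}$ and $\Gamma_{\rm out}:\mathbb R^{D_C}\to\mathcal U$ be continuous. For continuous surrogates $f=(f^{(1)},\dots,f^{(C)})$, set
$$\mathcal T_f=\Gamma_{\rm out}\circ f^{(C)}\circ\Gamma_{C-1,C}\circ\cdots\circ f^{(1)}\circ\Gamma_1 .$$

This operator always has a fixed point. Indeed, write $\mathcal T_f=J\circ\Gamma_1$. Brouwer's theorem gives a fixed point $x\in\mathcal X_1$ of $\Gamma_1\circ J$, and $J(x)$ is fixed by $\mathcal T_f$.

**Definition 2 (Offset maps).** Let $\bar\mu=(\bar\mu^{(c)})_c$ be the posterior means and let $D=\sum_cD_c$. For $\delta=(\delta_1,\dots,\delta_C)\in\mathbb R^D$, put $G(u,\delta)=\mathcal T_{\bar\mu+\delta}(u)$. Let $P_c(u,\delta)\in\mathcal X_c$ be the input received by surrogate $c$ in this evaluation. It depends only on $u,\delta_1,\dots,\delta_{c-1}$.

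**Assumption 1 (Stability of the shifted means).** There are $\rho\in[0,1)$ and $L_1,\dots,L_C,A>0$ such that, for all arguments,
$$\|G(u,\delta)-G(u',\delta')\|\le\rho\|u-u'\|+\sum_cL_c|\delta_c-\delta'_c|,\tag{1}$$
$$|P_c(u,\delta)-P_c(u',\delta')|\le A\Big(\|u-u'\|+\sum_{b<c}L_b|\delta_b-\delta'_b|\Big).\tag{2}$$

Inequality (1) is Assumption 1 of [1], restricted to the shifted means. Inequality (2) holds whenever the transfer operators and the means are Lipschitz. No stability is assumed for the sample paths. Rates in the fill distance are understood with $\rho$, $L_c$ and $A$ fixed.

Let $u^\star(\delta)$ be the unique fixed point of $G(\cdot,\delta)$. By (1),
$$\|u^\star(\delta)-u^\star(\delta')\|\le\frac1{1-\rho}\sum_cL_c|\delta_c-\delta_c'|.\tag{3}$$
The mean solution is $u^\star=u^\star(0)$, and its query points are $x_c^\star=P_c(u^\star,0)$.

### 2.2 Sampling schemes for coupled Gaussian process surrogates

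**Surrogate models.** The surrogates are independent GPs with continuous prior means, conditioned on noise-free values at finite designs $X_c$. We write $f^{(c)}=\bar\mu^{(c)}+\xi^{(c)}$, where $\xi^{(c)}$ is centred Gaussian with the posterior kernel $\bar\kappa^{(c)}$. All probabilities refer to this posterior.

**Assumption 2 (Kernels and designs).** Each prior kernel has the coregionalization form $\sum_qB_q^{(c)}\kappa_q^{(c)}$, a finite sum with $B_q^{(c)}\succeq0$. For some $\nu_c>0$, the reproducing kernel Hilbert space (RKHS) of every $\kappa_q^{(c)}$ embeds continuously in the Sobolev space $W_2^{\nu_c+d_c/2}(\mathbb R^{d_c})$. For a fixed $r_0>0$, every point within $r_0$ of $\mathcal X_c$ lies within $h_c$ of $X_c$, where $h_c$ is at most the threshold $h_0\le1$ of Lemma 1 below.

Thus $h_c$ bounds the local fill distance used in [1]. The RKHS of a Matérn kernel of order $\nu$ is norm-equivalent to $W_2^{\nu+d/2}(\mathbb R^d)$ [7]. For Matérn latent kernels, $\nu_c$ can therefore be taken as the smallest order. We put
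$$B_c=\sum_qB_q^{(c)},\qquad\sigma_c^2=\sup_{x\in\mathcal X_c}\lambda_{\max}\big(\bar\kappa^{(c)}(x,x)\big).$$

**Monte Carlo schemes.** Fix a starting state $u^{(0)}$.

- **Exact sampling** computes $u^{(m)}=\mathcal T_f(u^{(m-1)})$. Drawing a whole path and conditioning sequentially on past queries (Methods 1 and 2 of [1]) give the same law.
- **Offset sampling** (Method 3 of [1]) first computes the mean path $\bar u^{(m)}=G(\bar u^{(m-1)},0)$ and its queries $\bar x_{m,c}=P_c(\bar u^{(m-1)},0)$. It then iterates $\hat u^{(m)}=G(\hat u^{(m-1)},\hat\delta_m)$ with $\hat\delta_{m,c}=\xi^{(c)}(\bar x_{m,c})$.

An exact sweep is an offset sweep whose offsets depend on the state:
$$\mathcal T_f(u)=G(u,\delta(u)),\qquad\delta_c(u)=\xi^{(c)}\big(P_c(u,\delta(u))\big).\tag{4}$$
The second identity defines $\delta(u)$ recursively in $c$.

**The known bound.** For a single constant Gaussian offset $\delta$, Proposition 4 of [1] states that, with probability at least $1-\beta$,
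$$\|H(u^\star(\delta))-H(u^\star)\|\le\frac{L_H}{1-\rho}\sum_cL_c\bar\sigma_c\sqrt{2D_c\log(2CD_c/\beta)},\tag{5}$$
where $\bar\sigma_c^2$ is of order $h_c^{2\nu_c}\lambda_{\max}(B_c)$.

### 2.3 Theoretical control of the exact coupled posterior

**Objective and strategy.** We extend (5) to the offsets (4) in three steps. We first bound the residual on one ball of radius $h_c$. We then show that it lies below a cone of small slope centred at $x_c^\star$. Finally, we absorb that slope into the contraction margin $1-\rho$. The index $c$ is omitted in the first two steps.

**Gaussian tools.** We use the following classical facts [8, 9].

- **(G1) Concentration.** Let $S$ be the almost surely finite supremum of a separable Gaussian family, not necessarily centred, with variances at most $a^2$. Then $\mathbb Ee^{t(S-\mathbb ES)}\le e^{t^2a^2/2}$ for all real $t$. In particular, $\|S-\mathbb ES\|_{L^p}\le Ka\sqrt p$.
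- **(G2) Dudley's bound.** Suppose a centred Gaussian process on the unit ball of $\mathbb R^d$ has standard deviations at most $a$ and $L^2$ increments at most $a|t-t'|^\alpha$. Then it has a continuous version, whose sup-norm has $L^2$ norm at most $K(d,\alpha)a$. If its mean-square partial derivatives satisfy the same hypotheses, this version is $C^1$.
- **(G3) Sudakov's bound.** If $n$ centred jointly Gaussian variables have pairwise $L^2$ distances at least $a$, their expected maximum is at least $ka\sqrt{\log n}$.

For a scalar GP $f$ with RKHS $\mathcal H$, a finite set $Y$, and a finite linear combination $\Lambda$ of point evaluations,
$$\operatorname{Var}\big(\Lambda f\mid f(Y)\big)=\sup\{(\Lambda g)^2:\ \|g\|_{\mathcal H}\le1,\ g|_Y=0\}.\tag{6}$$
Both sides equal the squared distance from the representer of $\Lambda$ to the span of the kernel sections at $Y$.

The first lemma is a local form of the known estimates for functions with scattered zeros [7, 10]. We include a proof, based on the usual norming-set argument, that covers all real $\nu>0$.

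**Lemma 1 (Functions vanishing on the design).** *Let $s=\nu+d/2$, $j\in\{0,1\}$ and $\alpha\in(0,1)$, with $j+\alpha<\nu$. There are $h_0=h_0(d,\nu,r_0)\le1$ and $K=K(d,\nu,\alpha)$ with the following property. If $h\le h_0$, $z\in\mathcal X$, and $g\in W_2^s(\mathbb R^d)$ vanishes on $X$, then $g_h(t)=g(z+ht)$ satisfies*
$$\|g_h\|_{C^{j,\alpha}(B(0,1))}\le Kh^\nu\|g\|_{W_2^s}.$$

*Proof.* Write $g_h(t)=\int e^{it\cdot\omega}\hat g_h(\omega)\,d\omega$. By scaling,
$$E:=\Big(\int|\omega|^{2s}|\hat g_h|^2\Big)^{1/2}\le Kh^\nu\|g\|_{W_2^s}.$$
Let $n=\lfloor\nu\rfloor$. Let $p$ be the Taylor polynomial of degree $n$, at $0$, of the contribution of the frequencies $|\omega|\le1$. For any fixed $R\ge1$,
$$\|g_h-p\|_{C^{j,\alpha}(B(0,2R))}\le K_R\Big(\int_{|\omega|\le1}|\omega|^{n+1}|\hat g_h|+\int_{|\omega|>1}|\omega|^{j+\alpha}|\hat g_h|\Big)\le K_RE.\tag{7}$$
The last step is the Cauchy–Schwarz inequality, using $j+\alpha<\nu<n+1$.

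Equivalence of norms on polynomials, together with scaling, gives
$$\sup_{B(0,2R)}|\nabla p|\le K_0R^{-1}\sup_{B(0,R)}|p|,\qquad K_0=K_0(d,n).$$
Take $R=\max(1,2K_0)$ and $h_0=\min(1,r_0/R)$. Each point of $B(0,R)$ is within distance $1$ of a zero of $g_h$, and $|p|\le K_RE$ at that zero by (7). Hence
$$\sup_{B(0,R)}|p|\le K_RE+\tfrac12\sup_{B(0,R)}|p|.$$
It follows that $\|p\|_{C^{j,\alpha}(B(0,1))}\le KE$, and (7) concludes the proof. ∎

This deterministic estimate transfers to the vector-valued residual.

**Proposition 1 (The residual on one ball).** *Under Assumption 2, $\xi$ has a continuous version and, for every $z\in\mathcal X$,*
$$\bar\kappa(z,z)\preceq K^2h^{2\nu}B,\qquad\mathbb E\sup_{B(z,h)}|\xi|^2\le K^2h^{2\nu}\operatorname{tr}B.$$
*If $\nu>1$, this version is $C^1$ and $\mathbb E\sup_{B(z,h)}\|\nabla\xi\|^2\le K^2h^{2\nu-2}\operatorname{tr}B$. The constant $K$ depends only on $d$, $\nu$ and the largest embedding constant.*

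*Proof.* Fix a vector $v$ and put $a_q=v^\top B_qv$. The process $v^\top f$ has prior kernel $\sum_qa_q\kappa_q$. By Aronszajn's theorem on sums of kernels [11], each $g$ in the unit ball of its RKHS can be written $\sum_q\sqrt{a_q}\,g_q$ with $\sum_q\|g_q\|_{\mathcal H_q}^2\le1$. Therefore $\|g\|_{W_2^s}\le K(v^\top Bv)^{1/2}$.

Conditioning on $f(X)$ leaves no more variance than conditioning on $v^\top f(X)$. By (6) and Lemma 1, the process $t\mapsto v^\top\xi(z+ht)$ thus satisfies the hypotheses of (G2) with $a=Kh^\nu(v^\top Bv)^{1/2}$. This gives the covariance bound. Applying (G2) to each coordinate and summing the squares gives the trace bound.

If $\nu>1$, apply (6) to difference quotients and use Lemma 1 with $j=1$. The quotients are Cauchy in $L^2$, and their limits satisfy the hypotheses of (G2) with $a$ of the same form. Undoing the scaling contributes the factor $h^{-1}$. ∎

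**Remark 1 (Relation to the covariance bound of [1]).** The reduction to $v^\top f$ comes from [1, Theorem 3], which states a covariance bound of the same order. Its proof bounds the distance to the span of the joint features by the distances to the separate latent spans. That step is not justified, since the joint span is smaller than the product of the latent spans. Proposition 1 does not rely on it.

The next estimate applies the peeling idea of empirical process theory [12]. For $z\in\mathcal X$ and $\eta>0$, define
$$N(z,\eta)=\sup_{x\in\mathcal X}\big(|\xi(x)|-\eta|x-z|\big)\ \ge|\xi(z)|.$$

**Proposition 2 (Conical envelope).** *With the constant $K$ of Proposition 1,*
$$\mathbb EN(z,\eta)\le Kh^\nu\sqrt{\operatorname{tr}B}+\sigma\sqrt{2d\log\Big(3+\frac{2d\sigma}{\eta h}\Big)}.$$

*Proof.* We may assume $\sigma>0$. Put $a=Kh^\nu\sqrt{\operatorname{tr}B}$, and let $\{z_i\}$ be a maximal $h$-separated subset of $\mathcal X$. The balls $B(z_i,h)$ cover $\mathcal X$. By comparison of volumes, at most $(1+2r/h)^d$ centres lie in $B(z,r)$.

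Set $S_i=\sup_{\mathcal X\cap B(z_i,h)}|\xi|$ and $b_i=(|z_i-z|-h)_+$. Then $N\le\max_i(S_i-\eta b_i)$ and $\mathbb ES_i\le a$. For $t\ge1/\sigma$, Jensen's inequality and (G1) give
$$e^{t\mathbb EN}\le e^{ta+t^2\sigma^2/2}\sum_ie^{-\eta b_i/\sigma}.$$
Let $\mathcal E$ be a standard exponential variable, so that $\|\mathcal E\|_{L^d}\le d$. Then
$$\sum_ie^{-\eta b_i/\sigma}=\mathbb E\,\#\{i:b_i\le\sigma\mathcal E/\eta\}\le\mathbb E\Big(3+\frac{2\sigma\mathcal E}{\eta h}\Big)^d\le\Big(3+\frac{2d\sigma}{\eta h}\Big)^d=:e^{Q}.$$
Thus $\mathbb EN\le a+t\sigma^2/2+Q/t$. Since $Q\ge1$, we may take $t=\sqrt{2Q}/\sigma$. ∎

The last ingredient is deterministic. Fix from now on an $\eta>0$ small enough that
$$\theta:=\prod_c(1+\eta AL_c)-1<1-\rho,\qquad\text{and put}\qquad\gamma=\frac{1+\theta}{1-\rho-\theta}.$$
As $\eta\to0$, $\gamma$ tends to the factor $1/(1-\rho)$ of (5).

**Lemma 2 (Absorption of the slope).** *Suppose that $N_c\ge0$ and $|\delta_c-\delta_c'|\le N_c+\eta|P_c(u,\delta)-P_c(u',\delta')|$ for every $c$. Then*
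$$\sum_cL_c|\delta_c-\delta'_c|\le\theta\|u-u'\|+(1+\theta)\sum_cL_cN_c,$$
$$\|G(u,\delta)-G(u',\delta')\|\le(\rho+\theta)\|u-u'\|+(1+\theta)\sum_cL_cN_c.$$

*Proof.* Let $e_c=\|u-u'\|+\sum_{b\le c}L_b|\delta_b-\delta'_b|$. By (2), $e_c\le(1+\eta AL_c)e_{c-1}+L_cN_c$. Induction gives $e_C\le(1+\theta)(e_0+\sum_cL_cN_c)$. Subtracting $e_0$ proves the first inequality, and (1) gives the second. ∎

We can now state the main result.

**Theorem 1 (Finite-sample bound for the exact posterior).** *Let Assumptions 1 and 2 hold, and let $K_c$ be the constants of Proposition 1. For $\beta\in(0,1)$, define*
$$r_\beta=\sum_cL_c\left[K_ch_c^{\nu_c}\sqrt{\operatorname{tr}B_c}+\sigma_c\sqrt{2d_c\log\Big(3+\frac{2d_c\sigma_c}{\eta h_c}\Big)}\right]+\sqrt{2\log(1/\beta)\sum_cL_c^2\sigma_c^2}.$$
*With probability at least $1-\beta$, both of the following hold.*

1. *Every fixed point $U$ of $\mathcal T_f$ satisfies $\|U-u^\star\|\le\gamma r_\beta$, and hence $\|H(U)-H(u^\star)\|\le L_H\gamma r_\beta$.*
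2. *For every starting state and every $m\ge0$,*
$$\|u^{(m)}-u^\star\|\le(\rho+\theta)^m\|u^{(0)}-u^\star\|+\gamma r_\beta.$$

*Moreover, $\sigma_c\le K_ch_c^{\nu_c}\lambda_{\max}(B_c)^{1/2}$. In particular, if $h_c=h$ and $\nu_c=\nu$ for all $c$, then*
$$r_\beta\le Kh^\nu\sqrt{(1-\nu)_+\log(1/h)+\log(2/\beta)},\tag{8}$$
*with $K$ independent of $h$ and $\beta$.*

*Proof.* Put $N_c=N_c(x_c^\star,\eta)$ and $S=\sum_cL_cN_c$. By (4), the pairs $(u,\delta(u))$ and $(u^\star,0)$ satisfy the hypothesis of Lemma 2. Hence, simultaneously for all $u$,
$$\|\mathcal T_f(u)-u^\star\|\le(\rho+\theta)\|u-u^\star\|+(1+\theta)S.\tag{9}$$
Evaluating (9) at a fixed point, or iterating it, proves both assertions with $S$ in place of $r_\beta$.

The variable $N_c$ is the supremum of $v^\top\xi^{(c)}(x)-\eta|x-x_c^\star|$ over $|v|=1$ and $x\in\mathcal X_c$. By (G1) and independence,
$$\mathbb Ee^{t(S-\mathbb ES)}\le\exp\Big(\frac{t^2}2\sum_cL_c^2\sigma_c^2\Big).$$
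Chernoff's inequality and Proposition 2 give $\mathbb P(S>r_\beta)\le\beta$.

The bound on $\sigma_c$ is part of Proposition 1. Estimate (8) follows from $\log(3+Kh^{\nu-1})\le\log(3+K)+(1-\nu)_+\log(1/h)$. ∎

**Remark 2 (Interpretation of Theorem 1).** When all $\nu_c\ge1$, the exact posterior obeys the rate that (5) gives for constant offsets. The output dimension enters through $\operatorname{tr}B_c\le D_c\lambda_{\max}(B_c)$, and it no longer multiplies the confidence term. Assertion 2 applies at any random stopping index, even if the iteration does not converge.

For independent constant offsets $\delta_c\sim\mathcal N(0,\Sigma_c)$, the same proof works with $\eta=0$ and $N_c=|\delta_c|$. It replaces the sum in (5) by
$$\sum_cL_c\sqrt{\operatorname{tr}\Sigma_c}+\sqrt{2\log(1/\beta)\sum_cL_c^2\lambda_{\max}(\Sigma_c)}.\tag{10}$$

### 2.4 Optimality on an analytical benchmark

**Benchmark.** Fix $d\ge1$, $\nu>0$ and $\rho\in[0,1)$. Take one scalar surrogate on $\mathcal X=[-1,1]^d$, with $\mathcal U=\mathbb R$ and $\Gamma_{\rm out}=H=\mathrm{Id}$. Let $\Gamma_1(u)=(\pi(u),0,\dots,0)$, where $\pi$ is the projection on $[-1,1]$.

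The kernel is Matérn of order $\nu$. The design is $2h\mathbb Z^d\cap[-3,3]^d$ with $h$ small, so Assumption 2 holds with $r_0=1$ and fill distance $h\sqrt d$. The solver and the prior mean both equal $u^\star+\rho(x_1-u^\star)$, for some $u^\star\in[0,h]$. This function is then also the posterior mean, and Assumption 1 holds with $L_1=A=1$.

Write $\xi(u)$ for the residual on the first axis and $s(u)$ for its standard deviation. Their laws and values do not depend on $u^\star$. The operator
$$\mathcal T_f(u)=u^\star+\rho(\pi(u)-u^\star)+\xi(\pi(u))$$
is bounded and continuous. For $u\in[-1,1]$, the intermediate value theorem therefore gives
$$\xi(u)\ge(1-\rho)(u-u^\star)\quad\Longrightarrow\quad\mathcal T_f\text{ has a fixed point in }[u,\infty).\tag{11}$$

A fixed smooth bump of height $1$, rescaled to radius $a\le1$, has RKHS norm at most $Ka^{-\nu}$. By (6), there is $k_0>0$ such that the prior satisfies, for all finite $Y$,
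$$\operatorname{Var}(f(x)\mid f(Y))\ge k_0^2\min(1,\operatorname{dist}(x,Y))^{2\nu}.\tag{12}$$

**Proposition 3 (Sharpness of Theorem 1).** *Take $u^\star=h$, and let $R_h$ be the largest distance from $u^\star$ to a fixed point of $\mathcal T_f$.*

*(a) There is $k>0$ such that, for all small $h$ and all $\beta\in[\exp(-h^{-\nu}),1/4]$,*
$$\mathbb P\Big(R_h\ge\frac{k\,h^\nu}{1-\rho}\sqrt{(1-\nu)_+\log(1/h)+\log(2/\beta)}\Big)>\beta.$$

*(b) For $d=1$ and the kernel $e^{-|x-x'|}$, we have $R_h/\sqrt{h\log(1/h)}\to1/(1-\rho)$ in probability as $h\to0$. The leading constant of Theorem 1 is exact in this case, in the limit $\eta\to0$.*

*Proof.* (a) It suffices to treat the two terms under the square root separately.

First let $r=kh^\nu\sqrt{\log(2/\beta)}/(1-\rho)$, which tends to $0$ uniformly over the given range of $\beta$. The interval $[u^\star+r,u^\star+3r]$ contains a point $u$ at distance at least $h/2$ from $2h\mathbb Z$. If $r\le h/2$, its left endpoint is such a point; otherwise its length exceeds $h$. By (11) and (12),
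$$\mathbb P(R_h\ge r)\ge\mathbb P\Big(\mathcal N(0,1)\ge3\cdot2^\nu kk_0^{-1}\sqrt{\log(2/\beta)}\Big).$$
For small $k$ this exceeds $\beta$ for all $\beta\le1/4$.

Now let $\nu<1$, $b=h^\nu\sqrt{(1-\nu)\log(1/h)}$ and $r=kb/(1-\rho)$. For small $h$, the interval $[u^\star+r,u^\star+2r]$ contains at least $h^{\nu-1}$ odd multiples of $h$. For two of them, $u\ne u'$, adding $u'$ to the design in (12) gives $\operatorname{Var}(\xi(u)-\xi(u'))\ge k_0^2h^{2\nu}$.

By (G3), the maximum of $\xi$ over these points has expectation at least $k_1b$, with $k_1$ independent of $k$. Since $\sigma\le Kh^\nu=o(b)$, (G1) shows that the maximum exceeds $k_1b/2$ with probability tending to $1$. If $k\le k_1/4$, then (11) gives $R_h\ge r$ on that event.

(b) The prior is an Ornstein–Uhlenbeck process. By the Markov property, the residuals on distinct design intervals are independent. Their variance is largest at the midpoints, where it equals $\sigma^2=\tanh h\sim h$. Hence $r_\beta\sim\sqrt{h\log(1/h)}$ for fixed $\beta$ and $\eta$. Since both can be taken arbitrarily small, Theorem 1 gives the upper bound.

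For the lower bound, fix $a\in(0,1)$ and put $r=(1-a)\sqrt{h\log(1/h)}/(1-\rho)$. For small $h$, the interval $[u^\star+r,u^\star+(1+a)r]$ contains at least $h^{-1/2}$ midpoints. The maximum of $n$ independent standard Gaussians is equivalent to $\sqrt{2\log n}$ in probability. With probability tending to $1$, one midpoint therefore has $\xi\ge(1-a^2)\sqrt{h\log(1/h)}$, and (11) gives $R_h\ge r$. ∎

**Discussion.** A displacement of size $h^\nu$ crosses about $h^{\nu-1}$ design intervals. For $\nu\ge1$ this number stays bounded. For $\nu<1$ it diverges, and the largest residual among these intervals creates a distant equilibrium. In that regime, no bound of the form (5) holds for all exact coupled states, whatever the constant.

## 3. Application: Accuracy of the Offset Monte Carlo Scheme

We now compare the two schemes of Section 2.2. In Sections 3.1 and 3.2, Assumptions 1 and 2 hold with all $\nu_c>1$, and we put
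$$\tau=\max_ch_c^{\nu_c},\qquad\varepsilon=\max_ch_c^{\nu_c-1}.$$
Constants may depend on the kernels, the domains, the dimensions, $\eta$ and the constants of Assumption 1. They do not depend on $u^{(0)}$ or on the iteration index.

Since $\bar x_{m,c}\to x_c^\star$, inequality (1) shows that the offset iterates converge almost surely to
$$\hat U=u^\star(\hat\delta),\qquad\hat\delta=\big(\xi^{(c)}(x_c^\star)\big)_c\sim\mathcal N(0,\Sigma).$$
Here $\Sigma$ is block diagonal, with blocks $\Sigma_c=\bar\kappa^{(c)}(x_c^\star,x_c^\star)$. Throughout, $U$ denotes any measurable choice of a fixed point of $\mathcal T_f$.

### 3.1 Pathwise accuracy

We measure the slope of the residual from one prescribed point, which avoids a logarithmic loss. Define
$$\ell_c(z)=\sup_{x\in\mathcal X_c\setminus\{z\}}\frac{|\xi^{(c)}(x)-\xi^{(c)}(z)|}{|x-z|}.$$

**Lemma 3 (Slope at a point).** *For $1\le p<\infty$ and $z\in\mathcal X_c$,*
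$$\|N_c(z,\eta)\|_{L^p}\le K_ph_c^{\nu_c},\qquad\|\ell_c(z)\|_{L^p}\le K_ph_c^{\nu_c-1}.$$

*Proof.* Omit $c$. Since $\sigma\le Kh^\nu$, the logarithm in Proposition 2 is bounded for both slopes $\eta$ and $h^{\nu-1}$. By (G1), both $N(z,\eta)$ and $N'=N(z,h^{\nu-1})$ have $L^p$ norm at most $K_ph^\nu$. Separating the cases $|x-z|\le h$ and $|x-z|>h$ gives
$$\ell(z)\le\sup_{B(z,h)}\|\nabla\xi\|+2N'/h+h^{\nu-1}.$$
Proposition 1 and (G1) bound the $L^p$ norm of the first term by $K_ph^{\nu-1}$. ∎

**Theorem 2 (Exact versus offset sampling).**

*(a) Outside an event of probability at most $Ke^{-k/\varepsilon^2}$, every $\xi^{(c)}$ is $\eta$-Lipschitz and $\mathcal T_f$ is a contraction with modulus at most $\rho+\theta$.*

*(b) Drive both schemes by the same residuals. For $1\le p<\infty$,*
$$\sup_{m\ge0}\|u^{(m)}-\hat u^{(m)}\|_{L^p}+\|U-\hat U\|_{L^p}\le K_p\,\varepsilon\tau.$$
*The same bound therefore holds for the $p$-Wasserstein distances $\mathcal W_p$ between the corresponding laws.*

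*Proof.* (a) Cover $\mathcal X_c$ by at most $Kh_c^{-d_c}$ balls of radius $h_c$ centred in $\mathcal X_c$. By Proposition 1 and (G1),
$$\mathbb P\Big(\sup_{\mathcal X_c}\|\nabla\xi^{(c)}\|>\eta\Big)\le Kh_c^{-d_c}\exp\big(-kh_c^{-2(\nu_c-1)}\big).$$
The polynomial factor is absorbed by decreasing $k$. Outside the union of these events, convexity makes every residual $\eta$-Lipschitz. Apply Lemma 2 to $(u,\delta(u))$ and $(u',\delta(u'))$ with $N_c=0$.

(b) Put $\delta_m=\delta(u^{(m-1)})$ and $x_{m,c}=P_c(u^{(m-1)},\delta_m)$. Apply Lemma 2 to $(u^{(m-1)},\delta_m)$ and $(\bar u^{(m-1)},0)$, with $N_c=N_c(\bar x_{m,c},\eta)$. The points $\bar x_{m,c}$ are deterministic, so Lemma 3 gives
$$\|u^{(m)}-\bar u^{(m)}\|_{L^{2p}}\le(\rho+\theta)\|u^{(m-1)}-\bar u^{(m-1)}\|_{L^{2p}}+K_p\tau.$$
These norms vanish at $m=0$, so they are at most $K_p\tau$ for all $m$. The first inequality of Lemma 2 and (2) then give $\|x_{m,c}-\bar x_{m,c}\|_{L^{2p}}\le K_p\tau$.

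By the definition of $\ell_c$,
$$|\delta_{m,c}-\hat\delta_{m,c}|\le\ell_c(\bar x_{m,c})\,|x_{m,c}-\bar x_{m,c}|.$$
Hölder's inequality bounds the $L^p$ norm of this quantity by $K_p\varepsilon\tau$. Hence (1) yields
$$\|u^{(m)}-\hat u^{(m)}\|_{L^p}\le\rho\|u^{(m-1)}-\hat u^{(m-1)}\|_{L^p}+K_p\varepsilon\tau,$$
and the geometric series proves the claim for the iterates.

For the fixed points, put $\Delta=\delta(U)$, so that $U=u^\star(\Delta)$ by (4). Inequality (9) gives $\|U-u^\star\|\le\gamma S$. Lemma 2 and (2) then give $|P_c(U,\Delta)-x_c^\star|\le KS$. By (3),
$$\|U-\hat U\|\le KS\sum_c\ell_c(x_c^\star),$$
and we conclude with Lemma 3 and Hölder's inequality. ∎

**Remark 3 (A computable radius).** When the residuals are $\eta$-Lipschitz, $N_c(x_c^\star,\eta)=|\hat\delta_c|$. Thus $r_\beta$ can be replaced by (10) in Theorem 1, at the price of an additional failure probability $Ke^{-k/\varepsilon^2}$. This radius involves the posterior only through its covariances at the points $x_c^\star$.

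### 3.2 Accuracy in total variation

A Wasserstein bound does not control the probabilities of arbitrary events. For these we need the following lemma. Its proof uses the area formula as in the Kac–Rice method [13], which Ipsen and Forrester [14] applied to count fixed points of Gaussian maps.

**Lemma 4 (Fixed points of a slowly varying Gaussian field).** *Let $F:\mathbb R^D\to\mathbb R^D$ be a centred Gaussian field with Lipschitz paths and $F(0)\sim\mathcal N(0,I)$. Suppose that, for some $\lambda>0$ and every $w'$,*
$$\mathbb E\sup_{w\ne w'}\frac{|F(w)-F(w')|^2}{|w-w'|^2}\le\lambda^2.\tag{13}$$
*Then every random vector $V$ with $F(V)=V$ satisfies $d_{\rm TV}(V,F(0))\le K\lambda$, where $K$ depends only on $D$.*

*Proof.* Put $Z=F(0)$ and $\mathcal B=B(0,1/(8\lambda))$. Let $\varphi$ be the density of $Z$.

*Localization.* Let $\ell$ be the square root of the supremum in (13) at $w'=0$. Then $|V|\le|Z|+\ell|V|$. By Markov's inequality,
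$$\mathbb P(V\notin\mathcal B)\le\mathbb P(\ell>1/2)+\mathbb P\big(|Z|>1/(16\lambda)\big)\le K\lambda.\tag{14}$$

*Regression on $Z$.* Set $M(w)=\mathbb E[F(w)Z^\top]$ and $R(w)=F(w)-M(w)Z$. Then $M(0)=I$, and $M$ is $\lambda$-Lipschitz in operator norm. The field $R$ has Lipschitz paths and is independent of $Z$. It satisfies $R(0)=0$ and $\mathbb E|R(w)-R(w')|^2\le\lambda^2|w-w'|^2$.

On $\mathcal B$ we have $\|M^{-1}\|\le2$, and the equation $F(w)=w$ is equivalent to
$$\Psi(w):=M(w)^{-1}(w-R(w))=Z.$$
Condition on $R$ and apply the area formula to the Lipschitz map $\Psi$. For every Borel set $E\subset\mathcal B$,
$$\mathbb P(V\in E)\le\mathbb E\,\#\{w\in E:\Psi(w)=Z\}=\mathbb E\int_E\varphi(\Psi(w))\,|\det\nabla\Psi(w)|\,dw.\tag{15}$$

*Estimate of the integrand.* By the theorems of Rademacher and Fubini, for almost every $w$ the map $M$ is differentiable at $w$ and $R$ is almost surely differentiable there. Each $\partial_iR(w)$ is a limit of centred Gaussian vectors with second moments at most $\lambda^2$. Hence
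$$\vartheta(w):=\frac{|R(w)|}{|w|}+\|\nabla R(w)\|\qquad\text{satisfies}\qquad\|\vartheta(w)\|_{L^p}\le K_p\lambda.$$
Put $t=\lambda|w|+\vartheta(w)$. For any direction $v$,
$$\Psi-w=M^{-1}\big((I-M)w-R\big),\qquad\partial_v\Psi-v=M^{-1}\big((I-M)v-\partial_vR-(\partial_vM)\Psi\big).$$
Since $\lambda|w|\le1/8$ on $\mathcal B$, these identities give
$$|\Psi-w|\le2t|w|,\qquad\|\nabla\Psi-I\|\le2\big(t+\lambda|w|(1+2t)\big)\le5t.$$

If $\vartheta\le1/8$, then $t\le1/4$. The segment from $w$ to $\Psi(w)$ then lies in $\{y:|w|/2\le|y|\le3|w|/2\}$, where $|\nabla\varphi|\le K|w|e^{-|w|^2/8}$. Also $|\det\nabla\Psi|\le1+Kt$.

If $\vartheta>1/8$, the integrand is at most $(1+5t)^D\le K\vartheta^{D+1}$. In both cases,
$$\varphi(\Psi)|\det\nabla\Psi|\le\varphi(w)+Kt(1+|w|^2)e^{-|w|^2/8}+K\vartheta^{D+1}.$$

*Integration.* Insert this bound in (15). The second term contributes at most $K\lambda$. The third contributes at most $K\lambda^{D+1}\operatorname{vol}(\mathcal B)\le K\lambda$. With (14), we obtain $\mathbb P(V\in E)\le\mathbb P(Z\in E)+K\lambda$ for every Borel set $E\subset\mathbb R^D$. Taking complements gives the reverse inequality. ∎

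We apply the lemma in the space of offsets, so the coupling operators need not be differentiable.

**Theorem 3 (Total variation bound).** *If $\Sigma$ is invertible, then*
$$d_{\rm TV}\big(H(U),H(\hat U)\big)\le d_{\rm TV}(U,\hat U)\le K\varkappa\,\varepsilon,\qquad\varkappa=\sqrt{\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)}.$$

*Proof.* By (2) and (3), the maps $\chi_c(\delta)=P_c(u^\star(\delta),\delta)$ are $K$-Lipschitz, and $\chi_c(0)=x_c^\star$. They are deterministic, so
$$F(w)=\Sigma^{-1/2}\big(\xi^{(c)}(\chi_c(\Sigma^{1/2}w))\big)_c$$
is a centred Gaussian field. It has Lipschitz paths, and $F(0)=\Sigma^{-1/2}\hat\delta$ is standard Gaussian. Lemma 3 gives (13) with $\lambda=K\varkappa\varepsilon$.

With $\Delta=\delta(U)$, identity (4) gives $U=u^\star(\Delta)$ and $\Delta_c=\xi^{(c)}(\chi_c(\Delta))$. Thus $V=\Sigma^{-1/2}\Delta$ is a fixed point of $F$. The variables $U$ and $\hat U$ are the images of $V$ and $F(0)$ under the same map $w\mapsto u^\star(\Sigma^{1/2}w)$. Measurable maps do not increase total variation, so Lemma 4 concludes the proof. ∎

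**Remark 4 (Interpretation of Theorem 3).** The converged offset scheme gives the posterior probability of every output event to within $K\varkappa\varepsilon$. For one surrogate with a single latent kernel, $\Sigma$ is a multiple of $B_1$, so $\varkappa$ does not depend on the design.

More generally, $\varkappa$ stays bounded if the latent kernels are Matérn of a common order, the $B_c$ are invertible, the $h_c$ are comparable, and $\operatorname{dist}(x_c^\star,X_c)\ge kh_c$. Indeed, conditioning on every latent process gives $\bar\kappa(x,x)\succeq\sum_qB_q\bar\kappa_q(x,x)$. Then (12) bounds $\Sigma$ from below and Proposition 1 bounds it from above.

### 3.3 Limits of accuracy on the benchmark

We return to the model of Section 2.4, with any $\nu>0$.

**Proposition 4 (Sharpness of Theorems 2 and 3).**

*(a) Let $\nu>1$. For all small $h$ there is $u^\star\in[0,h]$ for which $\varkappa=1$ and*
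$$d_{\rm TV}(U,\hat U)\ge kh^{\nu-1},\qquad\mathcal W_1(U,\hat U)\ge kh^{2\nu-1}.$$

*(b) Let $\nu\le1$, $\rho=0$, $u^\star=0$ and $u^{(0)}=h$. For each $m\ge2$ there is $k_m>0$ such that $\mathcal W_1(u^{(m)},\hat u^{(m)})\ge k_mh^\nu$ for all small $h$.*

*Proof.* (a) We have $s(0)=0$ and $s(h)\ge k_0h^\nu$. By Proposition 1, $s\le Kh^\nu$ and $s$ is $Kh^{\nu-1}$-Lipschitz. Let $a$ be the last point of $[0,h]$ at which $s=k_0h^\nu/2$. Then $s\ge k_0h^\nu/2$ on $[a,h]$, and $h-a\ge kh$.

For small $h$, divide $[a,h]$ into $\lceil(h-a)/h^\nu\rceil\le2h^{1-\nu}$ intervals of equal length $b\in[h^\nu/2,h^\nu]$. Across one of them, $s$ increases by at least $k_0h^{2\nu-1}/4$. Take its left endpoint as $u^\star$. By the Lipschitz bound, there is $k_1>0$ such that
$$s(u)-s(u^\star)\ge k_0h^{2\nu-1}/8\qquad\text{for }u\in I=[u^\star+b,\ u^\star+b+k_1h^\nu].\tag{16}$$

The fixed point of a contraction $T$ of $\mathbb R$ is at most $u$ exactly when $T(u)\le u$. Let $F_{\mathcal N}$ be the standard normal distribution function. By Theorem 2(a), uniformly for $u\in I$,
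$$\mathbb P(\hat U\le u)=F_{\mathcal N}\Big(\frac{(1-\rho)(u-u^\star)}{s(u^\star)}\Big),\qquad\mathbb P(U\le u)=F_{\mathcal N}\Big(\frac{(1-\rho)(u-u^\star)}{s(u)}\Big)+o(h^{\nu-1}).$$
The two arguments stay in a fixed compact subset of $(0,\infty)$, and by (16) they differ by at least $kh^{\nu-1}$. The distribution functions of $U$ and $\hat U$ therefore differ by at least $kh^{\nu-1}$ on $I$. This proves the total variation bound. Since $\mathcal W_1$ is the $L^1$ distance between distribution functions, integration over $I$ proves the second bound.

(b) Here $\hat u^{(m)}=\xi(0)=0$ for $m\ge2$, so the distance equals $\mathbb E|u^{(m)}|$. Let $a_j$ be the distance from $u^{(j)}$ to $2h\mathbb Z\cup\{u^{(0)},\dots,u^{(j-1)}\}$. We choose constants $c_j\in(0,1]$ recursively, starting from $c_0=1$. Let $E_j$ be the event that $a_i\ge c_ih$ and $|u^{(i)}|\le1$ for all $i\le j$.

On $E_j$, conditionally on $u^{(0)},\dots,u^{(j)}$, the variable $u^{(j+1)}=\xi(u^{(j)})$ is Gaussian. By (12), its standard deviation is at least $k_0(c_jh)^\nu\ge k_0c_jh$. Its density $p$ is unimodal, so $\sum_{i\in\mathbb Z}p(y+2ih)\le1/(2h)+\max p$ for all $y$. The conditional probability that $a_{j+1}<c_{j+1}h$ is therefore at most $K(j+2)c_{j+1}/c_j$. Choose $c_{j+1}$, independently of $h$, so that this is at most $2^{-j-3}$.

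Proposition 2 with $z=0$ and slope $1/2$ shows that $\sup_{[-1,1]}|\xi|\le1$ with probability at least $3/4$ for small $h$. Hence $\mathbb P(E_{m-1})\ge1/2$. The absolute mean of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation, so $\mathbb E|u^{(m)}|\ge k(c_{m-1}h)^\nu$. ∎

## 4. Conclusion

The finite-sample bound of [1] extends from constant offsets to the exact GP posterior, with stability required only of the shifted means. The rate $h^\nu$ is preserved when $\nu\ge1$. When $\nu<1$, a factor $\sqrt{\log(1/h)}$ appears and cannot be removed. The offset scheme has error $o(h^\nu)$ on the whole class of problems exactly when $\nu>1$. Its optimal rates are then $h^{2\nu-1}$ in Wasserstein distance and, for bounded $\varkappa$, $h^{\nu-1}$ in total variation. For the Matérn kernel of order $5/2$ used in the benchmark of [1], these rates are $h^4$ and $h^{3/2}$.

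The results assume noise-free data and fixed hyperparameters. The lower bounds are worst-case statements, so a particular system may behave better. We have not determined the optimal dependence on $\varkappa$ in Theorem 3.

## References

1. A. Abboud, S. de Lambert, J. Garnier, B. Leturcq, Uncertainty quantification in coupled multiphysics systems via Gaussian process surrogates: application to fuel assembly bow, arXiv:2601.18480, 2026.
2. S. Dubreuil, N. Bartoli, C. Gogu, T. Lefebvre, Propagation of modeling uncertainty by polynomial chaos expansion in multidisciplinary analysis, *J. Mech. Des.* 138(11):111411, 2016.
3. S. Baars et al., Partitioned surrogates and Thompson sampling for multidisciplinary Bayesian optimization, arXiv:2408.08691, 2024.
4. K. Yuan, A. Renganathan, REMAL: residual equilibrium manifold active learning for surrogate-based multidisciplinary design analysis, arXiv:2606.13245, 2026.
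5. W. Wang, R. Tuo, C. F. J. Wu, On prediction properties of kriging: uniform error bounds and robustness, *J. Amer. Statist. Assoc.* 115, 2020.
6. R. Tuo, W. Wang, Kriging prediction with isotropic Matérn correlations: robustness and experimental designs, *J. Mach. Learn. Res.* 21, 2020.
7. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
8. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
9. R. J. Adler, J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.
10. F. J. Narcowich, J. D. Ward, H. Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, *Math. Comp.* 74, 2005.
11. N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.* 68, 1950.
12. S. van de Geer, *Empirical Processes in M-Estimation*, Cambridge University Press, 2000.
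13. J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.
14. J. R. Ipsen, P. J. Forrester, Kac–Rice fixed point analysis for single- and multi-layered complex systems, arXiv:1807.05790, 2018.
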